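# On Minimum Error Rate Decoding from Independent Posteriors: NP-Hardness and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Connectionist temporal classification (CTC) and non-autoregressive sequence models output one independent distribution per frame. They are commonly scored by edit distance, so the Bayes decision is the string of least expected edit distance. To our knowledge, the complexity of finding this string has been open, and the best known worst-case guarantee was a factor of 2. We prove that the problem is NP-hard even for a sequence of independent bits. For independent positions over any alphabet, we give a polynomial-time $(1+\varepsilon)$-approximation for every fixed $\varepsilon$, and show that no fully polynomial scheme exists unless $\mathrm P=\mathrm{NP}$. For every CTC model, we come within $\varepsilon$ of the optimal error rate with a number of arithmetic operations linear in the input size. Under the Exponential Time Hypothesis, the best excess error rate attainable in polynomial time on $T$ frames is $(\log T)^{-\Theta(1)}$.

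## 1 Introduction

Speech and handwriting recognizers are evaluated by word or character error rate, which is a normalized edit distance. Many of them use CTC (Graves et al., 2006), where a network outputs a table of independent frame posteriors. Non-autoregressive text models output a similar table (Gu et al., 2018). A decoder must turn the table into a string. Even if the table is exactly right, the error rate is minimized only by a string of least expected edit distance.

Finding that string is a long-standing problem in speech recognition. Stolcke et al. (1997) minimize over a list of hypotheses, and Goel and Byrne (2000) search a lattice. Mangu et al. (2000) observe that no efficient algorithm seems to be available, and replace the edit distance by a loss based on one fixed alignment. Xu et al. (2011) iteratively improve a bound on the risk. As far as we know, the best worst-case guarantee in polynomial time is the folklore factor of 2, obtained in expectation by outputting a random sample.

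Existing lower bounds concern richer models. The problem is NP-hard for an explicit list of strings (de la Higuera and Casacuberta, 2000), even over two letters (Nicolas and Rivals, 2005). Such lists have correlations that independent frames cannot in general represent. Trauger and Tewari (2025), whose notion of decoder consistency we use, give a query lower bound for black-box next-token predictors under the N-gram Hamming loss. In our setting the whole distribution is visible.

This paper settles the complexity of the problem for independent posteriors. We show that exact decoding is NP-hard for independent bits, although the most probable string is trivial to find there. Over growing alphabets, an additive error of $T^{1-c}$ is still NP-hard. We then show that the optimal risk is almost additive over blocks of frames. This yields an approximation scheme for the error rate of every CTC model, and a multiplicative approximation scheme for independent positions.

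Section 2 gives notation and the decoders. Section 3 states the problem. Section 4 contains the lower bounds and Section 5 the approximation guarantees. All longer proofs are in Appendix A.

## 2 Notation and background

We write $[n]=\{1,\dots,n\}$, $\Sigma$ for a finite alphabet, and $|y|$ for the length of a string. The edit distance $d(y,Y)$ is the least number of insertions, deletions and substitutions that turn $y$ into $Y$.

Equivalently, $d(y,Y)$ is the least cost of an *alignment*, an order-preserving pairing of some positions of $y$ with positions of $Y$. A pair of equal letters is a *match* and is free. Each unequal pair (substitution), unpaired letter of $y$ (deletion) and unpaired letter of $Y$ (insertion) costs 1. The *shift* at a point of the alignment is the number of insertions so far minus the number of deletions so far.

### 2.1 Expected risk

For a random string $Y$, let
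$$R_Y(y)=\mathbb E\,d(y,Y),\qquad \operatorname{opt}(Y)=\min_{y\in\Sigma^*}R_Y(y).$$
The minimum is over strings of all lengths. The *excess risk* of $y$ is $R_Y(y)-\operatorname{opt}(Y)$. Its *excess error rate* is the excess risk divided by $\mathbb E|Y|$.

### 2.2 Models

A *CTC model* consists of independent frames $\pi_1,\dots,\pi_T$ in $\Sigma\cup\{\varnothing\}$, where $\varnothing$ is the blank. Put $\pi_0=\varnothing$. Frame $t$ emits $\pi_t$ if $\pi_t\notin\{\varnothing,\pi_{t-1}\}$, and $Y$ is the string of emitted letters. Changing one frame affects at most two emissions, so it moves $Y$ by edit distance at most 2.

A *positionwise model* is a string of $T$ independent letters. It becomes a CTC model when a sure blank is placed after every letter. All our lower bounds are for positionwise models, so they also hold for CTC.

Let
$$v_t=1-\max_c\Pr[\pi_t=c],\qquad u_t=\Pr[\pi_t\ne\pi_{t-1}],\qquad V=\sum_t v_t .$$
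Independence gives $v_t\le u_t$. Every change of frame symbol starts or ends a run of one letter, so
$$V\le\sum_t u_t\le 2\,\mathbb E|Y|. \tag{1}$$

### 2.3 Decoders

**Best path decoding** takes the most likely symbol in each frame. Its risk is at most $2V$. For positionwise models it returns the most probable string.

Its excess error rate can be constant. Suppose each of $T$ independent bits is 1 with probability $\frac12-\delta$. Best path decoding returns $0^T$, with risk $(\frac12-\delta)T$. Since $d(010,101)=2$, the string $(010)^{T/3}$ has risk at most $(\frac{11}{24}+\delta)T$.

**Block decoding** optimizes several frames at a time.

> **Algorithm 1: Block decoding**
>
> *Input:* a CTC model, an integer $K\ge2$, and weights $w_t\in[v_t,1]$.
>
> 1. Scan the frames from left to right, closing a block when its weight reaches $K$ or the frames run out.
> 2. Let $X_q$ be the output of block $q$, viewed as a CTC model of its own. Find a near-minimizer $\hat y_q$ of $R_{X_q}$, as specified in Appendix A.6.
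> 3. Return the concatenation $\hat y_1\cdots\hat y_Q$.

## 3 Problem setup

We condition on the input to the network and assume that its table describes the true distribution of $Y$. The decoder receives the table as rational numbers in binary. Decoders are deterministic, and polynomial time refers to the size of this input.

Following Trauger and Tewari (2025), a decoder is *consistent* if its risk tends to $\operatorname{opt}(Y)$ whenever the tables it receives converge to the true table. We ask whether a polynomial-time decoder can be consistent and, if not, how small its excess risk can be.

We use the NP-hardness of unweighted Max-Cut (Garey et al., 1976). Where stated, we also assume the Exponential Time Hypothesis (ETH), which implies that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm (Impagliazzo and Paturi, 2001).

## 4 Consistency for the edit distance

### 4.1 Exact decoding is NP-hard for independent bits

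**Theorem 4.1.** *Given a positionwise model $Y$ over $\{0,1\}$, it is NP-hard to find a minimizer of $R_Y$.*

The proof is in Appendix A.1. It constructs a model with many strings that tie in expected Hamming distance, one for each cut of a graph. The tie is broken by rare outcomes on which a shifted alignment saves one edit. Each oriented edge has its own shift, and that shift can help only if the edge crosses the cut in the given direction.

Two letters are necessary. Over one letter, the edit distance is a difference of lengths, so a string of median length is optimal.

**Corollary 4.2.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time decoder is consistent for all binary positionwise models.*

*Proof.* Apply the definition to a constant sequence of tables. A consistent decoder must then return an exact minimizer. ∎

### 4.2 Polynomially small excess error rate is NP-hard

The differences in risk in Theorem 4.1 are exponentially small. A larger alphabet makes them inverse polynomial.

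**Proposition 4.3.** *From a graph $G$ one can construct in polynomial time a positionwise model $X$ of length $L$ and a number $\gamma\in(0,1]$, with $1/\gamma$ polynomially bounded, such that a maximum cut of $G$ can be read off any string of excess risk at most $\gamma$.*

The proof is in Appendix A.2. To amplify the gap we concatenate independent copies. This needs an argument, because the part of $y$ aligned with a given copy depends on the random outcome.

**Lemma 4.4.** *Let $X$ be a positionwise model of length $L$, let $\gamma\in(0,1]$, and put $M=\lceil32L^2/\gamma\rceil$. Let*
$$Y=S_0X_1S_1\cdots X_QS_Q,$$
*where the $X_q$ are independent copies of $X$ and each $S_q$ is a fixed string of $M$ new letters, all distinct across $S_0,\dots,S_Q$. If $y$ has excess risk at most $\gamma Q/2$ for $Y$, then some contiguous substring of $y$ has excess risk at most $\gamma$ for $X$.*

**Theorem 4.5.** *Consider positionwise models whose alphabet is part of the input.*

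1. *Unless $\mathrm P=\mathrm{NP}$, no decoder attains risk $(1+\varepsilon)\operatorname{opt}(Y)$ in time polynomial in the input size and $1/\varepsilon$.*
2. *For every $c>0$, attaining excess error rate $T^{-c}$ is NP-hard.*
3. *Under ETH there is a constant $b$ such that no polynomial-time decoder attains excess error rate $(\log T)^{-b}$. Moreover, no decoder attains excess error rate $\varepsilon$ in time $2^{O(\varepsilon^{-1/b})}$ times a polynomial in the input size.*

These proofs are in Appendices A.3 and A.4.

## 5 Approximate decoding

### 5.1 The optimal risk is almost additive

Concatenating optimal strings for the blocks gives risk at most $Q-1+\sum_q\operatorname{opt}(X_q)$. The next lemma shows that no string does much better.

**Lemma 5.1.** *There is an absolute constant $C$ with the following property. Let $K\ge2$, and split a CTC model into $Q$ blocks of consecutive frames, each with $\sum_t v_t\le2K$. Then*
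$$\sum_{q=1}^Q\operatorname{opt}(X_q)\le\operatorname{opt}(Y)+CQ\sqrt{K\ln K}.$$

The proof is in Appendix A.5. It balances concentration against the number of ways to split an alignment, an idea used by Alexander (1994) for the longest common subsequence of i.i.d. strings. Here the bound is uniform over the decoded string and does not depend on the lengths of the blocks.

### 5.2 CTC models

**Theorem 5.2.** *For every CTC model and every $K\ge2$, Algorithm 1 has the following guarantees.*

1. *With $w_t=v_t$, its excess risk is $O\big(V\sqrt{\ln K/K}\big)$. It uses $(1+T|\Sigma|)^{O(K)}$ arithmetic operations.*
2. *With $w_t=u_t$, its excess risk is $O\big(\mathbb E|Y|\sqrt{\ln K/K}\big)$. It uses $K^{O(K)}\,T|\Sigma|$ arithmetic operations.*

*All numbers involved have polynomial bit length.*

The proof is in Appendix A.6. By part 2, excess error rate $\varepsilon\le\frac12$ costs
$$2^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}\,T|\Sigma|$$
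operations. Under ETH, Theorem 4.5 shows that an exponential dependence on a power of $1/\varepsilon$ is necessary.

**Corollary 5.3.** *A polynomial-time decoder attains excess error rate $O(\log\log T/\sqrt{\log T})$ on every CTC model. Under ETH, the best rate attainable in polynomial time is therefore $(\log T)^{-\Theta(1)}$.*

*Proof.* Take $K=\Theta(\log T/\log\log T)$ in part 2, and compare with Theorem 4.5. ∎

### 5.3 Positionwise models

For positionwise models, $V$ is within a constant factor of the optimal risk, however small that risk is.

**Lemma 5.4.** *Every positionwise model satisfies $V\le20\operatorname{opt}(Y)$.*

The proof is in Appendix A.7. Together with part 1 of Theorem 5.2, it gives a polynomial-time approximation scheme.

**Corollary 5.5.** *For positionwise models over any alphabet and $0<\varepsilon\le\frac12$, a string of risk at most $(1+\varepsilon)\operatorname{opt}(Y)$ can be found with $(1+T|\Sigma|)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ arithmetic operations.*

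By Theorem 4.5, this cannot be improved to a fully polynomial scheme unless $\mathrm P=\mathrm{NP}$.

## 6 Conclusion and future work

Independence does not make the Bayes decision for edit distance tractable, even over two letters. It does make every fixed accuracy tractable. Best path decoding can lose a constant error rate, and block decoding reduces this loss to any prescribed level.

Our results leave several refinements open. The multiplicative guarantee is for positionwise models, while the guarantee for general CTC is additive in the error rate. There $V$ can be far larger than the optimal risk, for instance when only the length of a long run is uncertain. Our hardness of approximation uses growing alphabets, and for two letters we prove only exact hardness. Finally, the exponents in Corollary 5.3 do not match, and the dependence on $\varepsilon$ is too large for direct practical use.

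## A Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 4.1

**An identity.** Let $y,Y$ be binary strings of equal length, with Hamming distance $\operatorname{Ham}(y,Y)$. Call a 1 of $Y$ *old* if $y$ has a 1 in the same position, and *new* otherwise. Given an alignment, let $a$ count the matched new ones and $b$ the unmatched old ones. Let $I_0$ and $D_0$ count the inserted and deleted zeros.

Every edit other than the insertion or deletion of a zero involves exactly one unmatched 1. So the cost is $I_0+D_0$ plus the number of unmatched ones in the two strings. The alignment matches $a-b$ more pairs of ones than the position-by-position alignment does. Hence
$$\operatorname{Ham}(y,Y)-\text{cost}=2a-2b-I_0-D_0. \tag{2}$$
Write $g(y,Y)=\operatorname{Ham}(y,Y)-d(y,Y)\ge0$ for the maximum of (2).

**The model.** Take a graph on $[N]$ with at least one edge. List both orientations of every edge as $(u_j,v_j)$, $j\in[m]$. Say that $x\in\{0,1\}^N$ *satisfies* $j$ if $x_{u_j}=1$ and $x_{v_j}=0$. The number of satisfied indices is the cut size $\operatorname{cut}(x)$. Put
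$$\nu=N(2m+1),\quad \Delta=4\nu,\quad k_j=(3m+j)\Delta,\quad M=k_m,\quad s_j=3k_j+M+2N-1,$$
where $k_j$ is also defined for $j=0$.

The string is a sequence of cells, in this order:

- one *reservoir*;
- *side cells* $c=-M,\dots,-1$;
- *vertex cells* $i=1,\dots,N$;
- side cells $c=1,\dots,M$.

The table lists the random positions. Let $Z$ be their number. Each cell has coordinates $-(s_m+Z),\dots,s_m+Z$, and every unlisted position is surely 0.

| Cell | Coordinate | Probability of 1 |
|---|---|---|
| reservoir | $1,\dots,s_m$ | $\delta$ |
| side cell $c$ | $0$ | $1-\delta$ |
| side cell $c$ | $s_j$, for each $j$ with $\lvert c\rvert\le k_j$ | $\tau_j$ if $c=1$, otherwise $\tau$ |
| vertex cell $i$ | $0$ | $1/2$ |
| vertex cell $i$ | $-s_j$, for each $j$ with $i\ne u_j$ | $1-\delta$ |
| vertex cell $i$ | $s_j$, for each $j$ with $i\ne v_j$ | $1/2-\delta$ |

Here
$$\delta=2^{-\nu}Z^{-3},\quad \tau=\delta^{2Z},\quad \alpha_j=\Pr[\operatorname{Bin}(s_m,\delta)\ge s_j],\quad \tau_j=\tau^{2M+3-2k_j}/\alpha_j .$$
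Since $\alpha_j\ge\delta^{s_m}\ge\tau$, we have $\tau_j\le\tau$. The model can be written down in polynomial time. The vertex cells contain at most $\nu$ random positions. We call the $2k_j$ random positions at coordinate $s_j$ of the side cells the *triggers of level $j$*.

Consecutive $s_j$ differ by $3\Delta$, and $s_1>13m\Delta$. This gives two facts.

- **(G1)** Random positions in different cells are more than $2Z$ apart. A random position outside the reservoir is at least $3\Delta$ from every other random position.
- **(G2)** If random coordinates $p,p'$ of one side or vertex cell satisfy $|p'-p-s_j|<\Delta$, then $(p,p')$ is $(-s_j,0)$ or $(0,s_j)$.

Let $y(x)$ have $x_i$ at coordinate 0 of vertex cell $i$, and the more likely bit everywhere else.

**Step 1: every minimizer has the form $y(x)$.** Round each probability to the nearest of $0,\frac12,1$. The rounded model $Y^\circ$ has $F\le\nu$ fair positions. Let $\mathcal S$ be its support.

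Let $y\in\mathcal S$, and let $Y$ be an outcome with $\operatorname{Ham}(y,Y)\le\nu+1$. An optimal alignment has all shifts at most $\nu+1$ in absolute value. By (G1) it matches no new one, so (2) gives
$$g(y,Y)=0. \tag{3}$$
In particular, every $y\in\mathcal S$ has $R_{Y^\circ}(y)=F/2$.

Pair each $X\in\mathcal S$ with the string $\bar X$ obtained by flipping its fair positions. By (3) and the triangle inequality, every string $y$ satisfies $d(y,X)+d(y,\bar X)\ge F$. Suppose equality holds for the $X$ whose fair positions are all 0. Then $y$ lies on a sequence of $F$ edits from $X$ to $\bar X$, each of which must add a 1. None is a deletion, and since the lengths agree, none is an insertion. Thus $y\in\mathcal S$.

Consequently $R_{Y^\circ}(y)\ge F/2+2^{-\nu}$ for $y\notin\mathcal S$. Coupling the two models position by position gives $|R_Y-R_{Y^\circ}|\le Z\delta\le2^{-\nu}/4$. So every minimizer of $R_Y$ lies in $\mathcal S$.

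For $y\in\mathcal S$, (3) applies unless at least two of the positions rounded to 0 or 1 take their unlikely values. Hence $\mathbb Eg(y,Y)\le Z(Z\delta)^2<\delta$. Putting a 1 at a position of probability $\frac12-\delta$ raises $\mathbb E\operatorname{Ham}(y,Y)$ by $2\delta$. Every minimizer is therefore some $y(x)$.

All the $y(x)$ have the same expected Hamming distance to $Y$. So a minimizer maximizes $\mathbb Eg(y(x),Y)$ over $x$.

**Step 2: alignments that beat the Hamming distance.** Fix $y=y(x)$, an outcome $Y$ with $g=g(y,Y)\ge1$, and an optimal alignment. Its cost is at most $Z$, so by (G1) matched ones lie in the same cell. Write $a=r+z$, where $r$ counts matched triggers and $z\le\nu$ counts matched new ones in vertex cells.

Suppose $r=0$. Then $z\ge1$, and a match counted by $z$ has shift at least $s_1$. The final shift is 0, so at least $s_1$ deletions follow this match. At most $M+\nu$ of them delete ones. Then (2) gives $g\le2\nu-(s_1-M-\nu)<0$, a contradiction.

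Let $j$ be the highest level of a matched trigger. All matched triggers lie in the cells $|c|\le k_j$, at most one per cell. Put $f=2k_j-r\ge0$.

Let $e$ be the number of insertions after the first matched trigger of level $j$. Exactly $s_j+e$ deletions follow that match, and at most $f+(M-k_j)+\nu$ of them delete ones. By (2) and the definition of $s_j$,
$$1\le g\le 2(2k_j-f+z)-(s_j+e)+f+M-k_j+\nu=1+2(z-N)+\nu-f-e.$$
Thus $f+e\le3\nu<\Delta$.

On each side there are $\Delta$ cells with $k_{j-1}<|c|\le k_j$, and they have no triggers of level below $j$. Since $f<\Delta$, a trigger of level $j$ is matched on each side of the vertex cells. Between any two matched triggers of level $j$, the shift stays within $e<\Delta$ of $s_j$.

By (G2), matched ones in a vertex cell therefore have coordinates $(-s_j,0)$ or $(0,s_j)$. The first pair can match a new one only if $x_i=0$, and the second only if $x_i=1$. Hence $z\le N$.

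Let $h$ count the side cells $c>k_j$ whose 1 in $y$ is not deleted. At least $s_j$ deletions follow the last matched trigger of level $j$. That trigger lies to the right of the vertex cells, so at most $f+M-k_j-h$ of these deletions remove ones. Now (2) gives
$$1\le g\le1+2(z-N)-f-h-2b-I_0.$$
We conclude that
$$g=1,\qquad z=N,\qquad f=h=b=I_0=0. \tag{4}$$

Because $f=0$, the cells $\pm k_j$ have matched triggers, necessarily of level $j$. By (G2), so do all side cells between them. Thus every trigger of level $j$ equals 1.

Because $z=N$, every vertex cell contains a matched new one. Cell $u_j$ has no random position at $-s_j$, and cell $v_j$ has none at $s_j$. Thus $x$ satisfies $j$.

**Step 3: the main event.** Suppose $x$ satisfies $j$, and the triggers equal to 1 are exactly those of level $j$. We claim that $g=1$ if and only if the following conditions hold.

1. The reservoir has at least $s_j$ ones.
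2. Every position of probability $1-\delta$ is 0.
3. Vertex cell $i$ has a 1 at coordinate 0 if $x_i=0$, and at coordinate $s_j$ if $x_i=1$. Also, cell $u_j$ has a 0 at coordinate 0.

Assume $g=1$. By (4), every old one is matched and every inserted letter is a new one. The only new ones before the first trigger of level $j$ are in the reservoir. This proves condition 1. It also shows that the shift is at least $s_j$ from the end of the reservoir to that trigger.

For condition 2, it suffices to check that a 1 of $Y$ at such a position could not be matched.

- In side cells $c<-k_j$, a match would need shift 0.
- In side cells $|c|\le k_j$, the 1 of $y$ is matched to the trigger.
- In side cells $c>k_j$, the 1 of $y$ is deleted.
- In vertex cells, (G2) excludes matching a 1 of $Y$ at a negative coordinate.

The first part of condition 3 follows from $z=N$. The second holds because an old one at coordinate 0 of cell $u_j$ would have no partner.

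Conversely, assume the three conditions. Insert $s_j$ ones from the reservoir and keep shift $s_j$ through the trigger of cell $k_j$. Then delete the remaining $M-k_j$ ones of $y$ and $s_j-M+k_j$ zeros. This alignment has $a=2k_j+N$ and $b=I_0=0$, so (2) equals 1. This proves the claim.

**Step 4: probabilities.** Let $H$ be the number of positions of probability $1-\delta$, and put
$$\theta=\tau^{2M+2}\delta^H2^{-N-1}.$$
All triggers of level $j$ equal 1 with probability $\tau^{2M+2}/\alpha_j$. For satisfied $j$, the event that exactly these triggers equal 1 and conditions 1–3 hold thus has probability between $(1-Z\tau-2N\delta)\theta$ and $\theta$. These events are disjoint.

By Step 2, $g\le1$ always. Any other outcome with $g=1$ has all triggers of some level, and at least one further trigger, equal to 1. Since $s_m+H\le Z$, these outcomes have total probability at most
$$mZ\tau^{2M+3}\delta^{-s_m}\le mZ2^{N+1}\delta^Z\,\theta.$$
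Using $Z\ge64mN$ and $\nu\ge N+1$, we get
$$\left|\frac{\mathbb Eg(y(x),Y)}{\theta}-\operatorname{cut}(x)\right|\le m(Z\tau+2N\delta)+mZ2^{N+1}\delta^Z<\frac14 .$$
By Step 1, every minimizer of $R_Y$ encodes a maximum cut. ∎

### A.2 Proof of Proposition 4.3

**The model.** Let $G$ have vertex set $[N]$ and edges numbered $1,\dots,m$. Put
$$B=4m+1,\qquad n=(B+1)(N+1),\qquad L=n+B,\qquad C=8m+1.$$
There are letters $(i,x)$ for $i\in[n]$ and $x\in\{0,1\}$. Vertex $u$ is assigned the index $i_u=(B+1)u$.

A *mark* consists of a letter $(i,x)$, an offset $s\in\{0,\dots,B\}$, and a weight. It is located at position $i+s$. There are two kinds.

- Every letter has two *end marks* of weight $C$, at offsets $0$ and $B$.
- For each edge $e=\{u,v\}$ with $u<v$ and each $x\in\{0,1\}$, put $o=4e-3+2x$. The *group* $(e,x)$ has four *edge marks* of weight 1. The letters $(i_u,1-x)$ and $(i_v,x)$ get offset $o$. The letters $(i_u,x)$ and $(i_v,1-x)$ get offset $o+1$.

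The total weight is $\Omega=4nC+8m$. Put $\eta=1/(10\Omega^3)$ and $\gamma=\eta^2/2$.

At each position of $X$, each mark located there *fires* with probability $\eta$ times its weight. These events are mutually exclusive, and a mark that fires supplies the letter. If no mark fires, the letter is uniform over $40L^2/\eta^2$ additional filler letters.

Strings longer than $2L$ have excess risk at least 1, so we consider only $|y|\le2L$. Replace all filler letters of $X$ by a symbol that matches nothing. This changes $d(y,X)$ by at most the number of positions whose filler letter occurs in $y$. So it changes the risk by at most $\eta^2/20$. We analyze this modified model.

An alignment with $X$ costs $L-\text{matches}+\text{deletions}$. Define
$$g(y,X)=L-d(y,X)=\max(\text{matches}-\text{deletions}),$$
and let $F$ be the number of marks that fire.

**First order.** Call $y$ *canonical* if $y=(1,x_1)(2,x_2)\cdots(n,x_n)$. If $|y|>L$, then $\mathbb Eg\le\mathbb EF-1<-\frac12$, while the empty string has $g=0$. So let $k=|y|\le L$, in which case $0\le g\le F$.

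Say that position $i$ of $y$ *covers* a mark at position $t$ if $y_i$ is the letter of the mark and $i\le t\le i+L-k$. This is exactly the condition for matching them with no deletion. When $F\le1$, $g$ equals the number of covered marks that fire. Writing $\operatorname{cov}(y)$ for the total covered weight, we obtain
$$|\mathbb Eg-\eta\operatorname{cov}(y)|\le\mathbb E[F(F-1)]\le(\eta\Omega)^2.$$

A canonical string covers $2n$ end marks. Every other string covers at most $2n-1$:

- If $k<n$, each position covers at most two.
- If $k>n$, each position covers at most one, and $k\le L<2n$.
- If $k=n$, position $i$ covers two only if its letter has index $i$.

Since $C$ exceeds the total weight of the edge marks, each noncanonical string is worse than each canonical string by at least $\eta-2(\eta\Omega)^2\ge\eta^2$.

**Second order.** Let $y$ be canonical. Call the marks of its letters *active*, and now let $F$ count only active marks that fire. All active marks are covered, and their total weight is $2nC+4m$.

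Say that two active marks *conflict* if they have the same index, or if the one with the smaller index has the strictly larger offset. Two fired marks can both be matched without deletions exactly when they do not conflict. Let $J$ count the conflicting pairs that fire. Then $g=F-J$ for $F\le2$. For $F\ge3$ we have $|g-(F-J)|\le\binom F2\le3\binom F3$. Hence
$$|\mathbb Eg-\mathbb EF+\mathbb EJ|\le(\eta\Omega)^3/2=\eta^2/20.$$

Now $\mathbb EJ/\eta^2$ is the sum, over conflicting pairs at distinct positions, of the product of their weights. The two active marks of a group $(e,x)$ conflict exactly when $x_{i_u}=x_{i_v}=x$. For every other pair, whether it conflicts does not depend on $y$, because the groups occupy disjoint intervals of offsets strictly between $0$ and $B$.

It remains to subtract the pairs that share a position, all of which conflict. Their contribution is also independent of $y$. Indeed, end marks have fixed positions, and two active edge marks never share a position. An active edge mark at position $t$ shares it with exactly two active end marks, those of indices $t$ and $t-B$.

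So there is a constant $\kappa$ such that every canonical $y$ satisfies
$$\big|\mathbb Eg(y,X)-\kappa-\eta^2\operatorname{cut}(x_{i_1},\dots,x_{i_N})\big|\le\eta^2/20.$$
Restoring the filler letters moves each risk by at most $\eta^2/20$. Every string other than a canonical encoding of a maximum cut therefore has excess risk at least $0.8\eta^2>\gamma$. ∎

### A.3 Proof of Lemma 4.4

Concatenating optimal strings and separators shows that $\operatorname{opt}(Y)\le Q\operatorname{opt}(X)\le QL$. Hence $R_Y(y)\le2QL$.

For each outcome, fix an optimal alignment of $y$ with $Y$. Call a separator letter *good* if it occurs exactly once in $y$ and that occurrence is matched. Otherwise call it *bad*. A bad letter has an unmatched occurrence in $y$ or in $Y$, so there are at most $2d(y,Y)$ bad letters.

By averaging, there is a fixed $i\in[M]$ with the following property. If $a_q$ is the $i$th letter of $S_q$, the expected number of bad letters among $a_0,\dots,a_Q$ is at most $4QL/M$.

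We now define substrings $z_q$ of $y$ that do not depend on the outcome. If $a_{q-1}$ and $a_q$ each occur once in $y$, in this order, take the part of $y$ strictly between them. Remove its first $M-i$ and last $i-1$ letters, stopping if it becomes empty. Let $z_q$ be the result if its length is at most $2L$. In all other cases let $z_q$ be empty. Then $d(z_q,X_q)\le2L$ always.

Suppose $a_{q-1}$ and $a_q$ are both good. We claim that the part of the alignment between them costs at least $d(z_q,X_q)$. Removing the first letters of two strings never increases their edit distance (Ukkonen, 1985). The same holds for last letters, and for shortening one string when the other is empty. Finally, a string longer than $2L$ is farther from $X_q$ than the empty string is. This proves the claim.

Each bad $a_q$ affects at most two copies. Taking expectations,
$$\sum_{q=1}^QR_X(z_q)\le R_Y(y)+4L\cdot\frac{4QL}{M}\le Q\operatorname{opt}(X)+\gamma Q.$$
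So some $z_q$ has excess risk at most $\gamma$. ∎

### A.4 Proof of Theorem 4.5

Take $X$, $L$ and $\gamma$ from Proposition 4.3. Since $\operatorname{opt}(X)\le L$, a $(1+\gamma/L)$-approximation reveals a maximum cut. This proves part 1.

The model of Lemma 4.4 has length $Q\le T\le3MQ$. Put $\rho=\gamma/(6M)$, which is inverse polynomial in the size of the graph and does not depend on $Q$. A string of excess error rate at most $\rho$ meets the hypothesis of the lemma. We then find a maximum cut by scanning its substrings and keeping the best canonical one. Choosing $Q=\lceil\rho^{-1/c}\rceil$ proves part 2.

For part 3, start from a 3-SAT instance on $n$ variables and reduce it to Max-Cut. There is a constant $b$ with $1/\rho\le n^{b/2}$ for large $n$. With $Q=2^{\lceil\sqrt n\rceil}$ we have $(\log_2T)^{-b}\le\rho$, so a polynomial-time decoder with this rate would solve the instance in time $2^{O(\sqrt n)}$. For the last assertion, take $Q=1$ and $\varepsilon=\rho$, which gives the same running time. Both contradict ETH. ∎

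### A.5 Proof of Lemma 5.1

For a random string $X$ and $\lambda>0$, define
$$\Phi_\lambda(X)=\sup_y\sum_{z\text{ a prefix of }y}\mathbb E\,e^{-\lambda d(z,X)}.$$
Let $X_1,\dots,X_Q$ be independent. The distance $d(y,X_1\cdots X_Q)$ is the minimum of $\sum_qd(z_q,X_q)$ over all splittings $y=z_1\cdots z_Q$. Therefore
$$\mathbb E\,e^{-\lambda d(y,X_1\cdots X_Q)}\le\sum_{y=z_1\cdots z_Q}\prod_q\mathbb E\,e^{-\lambda d(z_q,X_q)}\le\prod_q\Phi_\lambda(X_q).$$
By Jensen's inequality,
$$\operatorname{opt}(X_1\cdots X_Q)\ge-\frac1\lambda\sum_q\ln\Phi_\lambda(X_q). \tag{5}$$

Now let $X$ be the output of one block, fix a string $z$, and take $\lambda\le\frac12$. Reveal the frames one at a time and consider the Doob martingale of $d(z,X)$. Given the past, its increment at frame $t$ is a centered function of $\pi_t$ with range at most 2. The frame takes its most likely value with probability $1-v_t$, so the conditional variance is at most $4v_t$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we get
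$$\mathbb E\,e^{-\lambda d(z,X)}\le\exp\big(-\lambda R_X(z)+8\lambda^2K\big).$$

We have $R_X(z)\ge\operatorname{opt}(X)$ and $R_X(z)\ge\big||z|-\mathbb E|X|\big|$. Best path decoding gives $\operatorname{opt}(X)\le4K$. A string has at most one prefix of each length. Use the first bound for the at most $8K+1$ lengths within $4K$ of $\mathbb E|X|$, and the second for the other lengths. Summing the two geometric tails gives
$$\Phi_\lambda(X)\le(8K+1+4/\lambda)\exp\big(-\lambda\operatorname{opt}(X)+8\lambda^2K\big).$$

With $\lambda=\sqrt{\ln K/(8K)}\le\frac12$, inequality (5) becomes
$$\operatorname{opt}(X_1\cdots X_Q)\ge\sum_q\operatorname{opt}(X_q)-O\big(Q\sqrt{K\ln K}\big).$$
Finally, $Y$ is obtained from $X_1\cdots X_Q$ by deleting at most one letter at each block boundary. Their optimal risks thus differ by at most $Q-1$. ∎

### A.6 Proof of Theorem 5.2

Let $W=\sum_tw_t$. Every block has weight at most $K+1\le2K$, and $Q-1\le W/K$. Let $\xi_q$ be the excess risk of $\hat y_q$ for $X_q$. The output satisfies
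$$R_Y(\hat y)\le Q-1+\sum_q\big(\operatorname{opt}(X_q)+\xi_q\big).$$
If $Q=1$, then $X_1=Y$. Otherwise $Q\le2W/K$ and we apply Lemma 5.1. In both cases,
$$R_Y(\hat y)\le\operatorname{opt}(Y)+O\big(W\sqrt{\ln K/K}\big)+\sum_q\xi_q. \tag{6}$$
It remains to solve the blocks.

**Part 1.** Let $V_q\le2K$ be the weight of block $q$, and let $z_0$ be its best path output. By the triangle inequality, an optimal string lies within distance $2R_{X_q}(z_0)\le8K$ of $z_0$. Enumerate these $(1+T|\Sigma|)^{O(K)}$ candidates.

Let $J$ count the frames of the block that differ from the best path. To evaluate a candidate, replace every path with $J>12K$ by the best path. The resulting distribution has $(1+T|\Sigma|)^{O(K)}$ paths, which we enumerate. The replacement changes every risk by at most
$$2\,\mathbb E\big[J\mathbf 1_{\{J>12K\}}\big]\le2V_q\frac{(2K)^{12K}}{(12K)!}\le2V_q2^{-12K}.$$
The best candidate under this evaluation has $\xi_q\le V_q/K$. Now apply (6) with $W=V$.

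**Part 2.** Put $\ell_q=\mathbb E|X_q|$. It is at most one more than the weight of the block, so $\ell_q\le3K$. The empty string has risk $\ell_q$, so an optimal string has length at most $2\ell_q$.

Call a letter *frequent* if its expected number of occurrences in $X_q$ is at least $1/K$. These expectations can be computed in one pass, and there are at most $3K^2$ frequent letters. Deleting one occurrence of a letter from a candidate does not increase its distance to an outcome that lacks the letter. For other outcomes, it increases the distance by at most 1. So deleting all infrequent letters from an optimal string raises its risk by at most $2\ell_q/K$.

We therefore search the $K^{O(K)}$ strings $z$ of length at most $6K$ over the frequent letters. Each risk is computed exactly, as follows.

In the usual edit distance table for $z$ against the letters emitted so far, consecutive entries of the current column differ by $-1$, $0$ or $1$. This vector of differences and the next emitted letter determine the next vector. At the end, $d(z,X_q)$ equals $|X_q|$ plus the sum of the differences. We propagate the joint distribution of the vector and the current frame symbol. A transition depends on the previous symbol only through whether it equals the new one, so each frame costs $2^{O(K)}|\Sigma|$ operations.

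The total cost is $K^{O(K)}T|\Sigma|$. By (1), $W\le2\mathbb E|Y|$, and so $\sum_q\ell_q\le\mathbb E|Y|+Q-1\le2\mathbb E|Y|$. Thus $\sum_q\xi_q\le4\mathbb E|Y|/K$, and (6) gives the claim.

In both parts, the product of the input denominators is a common denominator for all probabilities computed. The bit lengths are therefore polynomial. ∎

### A.7 Proof of Lemma 5.4

Every string has probability at most $\prod_t(1-v_t)\le e^{-V}$. If $V\le2$, then $\operatorname{opt}(Y)\ge1-e^{-V}\ge V/3$.

If $V>2$, split the positions into $Q=\lfloor V/2\rfloor\ge V/4$ consecutive blocks, each with $\sum_tv_t\ge1$. A block $X$ has a fixed length $\ell$. A string of length $\ell$ equals $X$ with probability at most $e^{-1}$. A string of length $\ell\pm j$ is always at distance at least $j$ from $X$. Hence
$$\Phi_3(X)\le e^{-1}+e^{-3}+2\sum_{j\ge1}e^{-3j}<0.53<e^{-3/5}.$$
By (5), $\operatorname{opt}(Y)\ge Q/5\ge V/20$. ∎
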